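# Sufficiently General Computable Stationary Predictions Are Inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the prediction of the next bit of a sequence sampled from an unknown stationary measure. A Bayesian whose hypotheses are stationary predicts with a measure that is itself stationary. Following Miyabe, we call one prediction more general than another if it dominates the other up to a multiplicative constant.

We construct a computable stationary measure ν such that every computable stationary prediction dominating ν is inconsistent: for some computable ergodic source, its expected error does not converge to 0. Along every sequence that is computably random for this source, the prediction is infinitely often almost certain that the whole observed string will be repeated, while the true probability of this is almost 0. None of the assumptions of computability, stationarity and domination can be dropped. In particular, every computable measure is dominated by a computable prediction, not necessarily stationary, that is consistent for all stationary sources.

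**Keywords:** Computable prediction · Stationary process · Bayesian consistency · Computable randomness

## 1 Introduction

Does a learner improve by taking more hypotheses into account? In Solomonoff's theory it does, since a mixture converges to each measure that it dominates [17]. No computable mixture dominates all computable measures. Miyabe [7] therefore asked which properties are shared by all *sufficiently general* computable predictions. He proved that convergence to a fixed computable measure is such a property.

In statistics the quantifiers come in the other order. One fixes a model and wants a single prediction that converges for every source in it. For the model of all stationary sources, such a prediction exists and is computable, by a theorem of Ornstein [10]. A Bayesian working in this model uses a mixture of stationary measures, which is again stationary. Does this mixture converge for all stationary sources once it is general enough?

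We prove the opposite for computable mixtures. There is a computable stationary measure ν such that no prediction has all four of the following properties (Theorem 3.1).

1. It is computable.
2. It is stationary.
3. It dominates ν.
4. Its expected error at time $n$ converges to 0 for every stationary source.

The source on which the prediction fails is computable and ergodic. The expected error at the failures can be made as close to 1/2 as we like, however small the weight of ν is.

Any three of the four properties are compatible (Sect. 4). Thus, a computable Bayesian who has given positive weight to ν cannot regain consistency by adding stationary hypotheses. Consistency can be regained by adding non-stationary hypotheses, although these are known to be false.

Section 2 fixes the definitions and recalls earlier results. Section 3 proves the inconsistency theorem. Section 4 shows that each of its assumptions is needed.

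## 2 Preliminaries

### 2.1 Computable Predictions

For $X\in 2^\omega$, write $X_{\le n}=X_1\cdots X_n$ and $X_{<n}=X_{\le n-1}$. All measures are finite Borel measures on $2^\omega$. We write $\mu(\sigma)$ for the measure of the cylinder $[\sigma]$, and $\mu(\tau|\sigma)=\mu(\sigma\tau)/\mu(\sigma)$. For a set $S$ of strings of equal length, $\mu(S)=\sum_{\sigma\in S}\mu(\sigma)$. A *prediction* is a probability measure that is positive on every cylinder.

Let $(\varphi_e)_{e\ge0}$ be a standard enumeration of the partial computable functions from $2^{<\omega}\times\omega$ to $\mathbb Q$. We call $e$ an *index* of ξ if $\varphi_e$ is total and $|\varphi_e(\sigma,t)-\xi(\sigma)|\le 2^{-t}$ for all σ and $t$. A measure is *computable* if it has an index, and it then has arbitrarily large indices.

A measure ξ *m-dominates* ν if there is $c>0$ with $\xi(\sigma)\ge c\,\nu(\sigma)$ for all σ. A property holds for *all sufficiently general* members of a class of computable predictions if the class contains a *witness* ν such that every member m-dominating ν has the property. Miyabe [7] introduced this notion for the class of all computable measures.

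Let μ be a computable probability measure. A sequence $X$ is *μ-computably random* if $\mu(X_{\le n})>0$ for all $n$ and $\theta(X_{\le n})/\mu(X_{\le n})$ is bounded for every computable measure θ [13]. These sequences have μ-measure 1.

### 2.2 Stationary Measures

See [12] for the standard facts of ergodic theory used below. A measure μ is *stationary* if $\mu(\sigma)=\mu(0\sigma)+\mu(1\sigma)$ for all σ. The *frequency* of a nonempty word $u$ in σ is the number of its occurrences divided by $|\sigma|$. Under a stationary probability measure, the frequency of $u$ in $X_{\le n}$ converges almost surely. The measure is *ergodic* if and only if all these limits are almost surely constant.

The stationary probability measures are exactly the mixtures of ergodic ones. When we call such a measure computable, we mean the mixture, not its ergodic decomposition.

We extend a stationary probability measure μ to sequences indexed by $\mathbb Z$ and put $X^{(n)}=X_{-n}\cdots X_{-1}$. By the martingale convergence theorem, $\mu(1|X^{(n)})$ converges almost surely to
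$$p(X)=\mu(X_0=1\mid X_{-1},X_{-2},\dots).$$

**Definition 2.1.** *A prediction ξ is* consistent *if*
$$E_\mu\,\bigl|\xi(1|X_{\le n})-\mu(1|X_{\le n})\bigr|\to0 \tag{1}$$
*for every stationary probability measure μ. It is* strongly consistent *if $\xi(1|X^{(n)})\to p(X)$ almost surely for every such μ.*

Strong consistency implies consistency, because $X^{(n)}$ and $X_{\le n}$ have the same distribution.

### 2.3 Earlier Results on Consistency

Ornstein [10] constructed a strongly consistent prediction. See [2] for its computability and [8,9] for estimators that satisfy (1). Bailey [1] and B. Ryabko [14] showed that no prediction achieves almost sure convergence of the error in (1) for all ergodic sources. Hence convergence in mean is the natural requirement.

If (1) is averaged over time, then mixtures of Markov measures suffice [14]. D. Ryabko [15] showed that, for the time-averaged expected Kullback–Leibler divergence, every predictable class is predicted by a mixture of its members. Our result concerns the error without time averaging.

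Freedman [4] proved that topologically generic priors on i.i.d. sources over a countably infinite alphabet have inconsistent posteriors. D. Ryabko and Hutter [16] observed that mixing a predictor with another measure can destroy convergence. Neither result says that the damage persists in all more general mixtures. The usual diagonal argument [7, Remark 4.2] does not give our result either, since it applies to Ornstein's prediction as well.

## 3 Inconsistency of General Stationary Predictions

### 3.1 Inconsistency Result

**Theorem 3.1.** *There is a computable stationary prediction ν with the following property. Let ξ be a computable stationary prediction m-dominating ν, and let $\epsilon>0$. Then there are a computable ergodic measure μ and a computable sequence $m_0<m_1<\cdots$ such that the following hold.*

*(i) We have*
$$\liminf_j E_\mu\,\bigl|\xi(1|X_{\le m_j})-\mu(1|X_{\le m_j})\bigr|\ge\tfrac12-\epsilon .$$

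*(ii) For every μ-computably random $X$, the strings $\sigma_j=X_{\le m_j}$ satisfy*
$$\xi(\sigma_j|\sigma_j)\to1\quad\text{and}\quad\mu(\sigma_j|\sigma_j)\to0 .$$

*(iii) For every μ-computably random $X$,*
$$\liminf_n\frac{\xi(X_n|X_{<n})}{\mu(X_n|X_{<n})}=0 .$$

*In particular, all sufficiently general computable stationary predictions are inconsistent.*

By [7, Theorem 3.2], the ratio in (iii) converges to 1 along the same class of sequences when μ is fixed first and ξ m-dominates it.

The idea of the proof is as follows. A stationary ξ cannot give much weight to a process in which a word occurs often, unless it gives weight to the word itself. A computable ξ must announce the weight of each word after finitely many steps. The witness offers many periodic sequences and waits for this announcement. It then selects the one of least relative weight and inserts it, with small density, into the next process. In this way ξ never recovers the relative weight that it has withheld from the periodic sequences.

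The approximation of stationary measures by periodic ones is classical [11]. Hiding a waiting time in the length of the strings is delayed diagonalization [5]. V'yugin [19] used waiting times in a related way to build a computable stationary measure with no computable rate in the ergodic theorem.

### 3.2 Patterns

A *pattern* is a nonempty word $Y$ over $\{0,1,*\}$. Repeat $Y$ periodically, start at a uniformly random position of the period, and replace all stars by independent fair bits. Let $\mu_Y$ be the resulting measure. It is stationary and takes rational values computable from $Y$. By the law of large numbers, applied for each starting position, the frequency of each word $u$ converges almost surely to $\mu_Y(u)$.

A binary word $v$ is a pattern without stars. The measure $\mu_v$ depends only on the *rotation class* of $v$, which is the set of its cyclic shifts. For a set $S$ of binary words of equal length, let $\mathrm{Sq}(S)=\{vv:v\in S\}$.

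For probability measures, let
$$d_L(\rho,\rho')=\max_{S\subseteq\{0,1\}^L}|\rho(S)-\rho'(S)|.$$
The expectations of a $[0,1]$-valued function of $X_{\le L}$ under ρ and ρ′ differ by at most $d_L(\rho,\rho')$.

**Lemma 3.2.** *Let $P=Y^iZ^j$ for patterns $Y,Z$, and let $\delta=i|Y|/|P|$. Then*
$$d_L\bigl(\mu_P,\ \delta\mu_Y+(1-\delta)\mu_Z\bigr)\le 2L/|P|.$$

*Proof.* Choose a position of $P$ uniformly and read $L$ symbols. Reading cyclically in $P$ gives the first measure. Reading cyclically in the block $Y^i$ or $Z^j$ that contains the position gives the second. The two readings agree unless the position is among the last $L$ of its block. □

**Lemma 3.3.** *Suppose that at least half of the symbols of $Y$ are stars and that $|Y|$ divides $n$. Let*
$$S=\{v\in\{0,1\}^n:\mu_Y(v)>0\},\qquad T=\sum_{v\in S}\mu_Y(v)\,\mu_v .$$
*Then $S$ is a union of rotation classes, and $T(\sigma)=\mu_Y(\sigma)$ whenever $|\sigma|\le n$. Moreover, $\mu_Y(O)\le n2^{-n/2}$ for each rotation class $O\subseteq S$, and $\mu_Y(\mathrm{Sq}(\{0,1\}^n))\le2^{-n/2}$.*

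*Proof.* Since $|Y|$ divides $n$, the distribution of $X_{\le n}$ under $\mu_Y$ is invariant under rotation. Its distribution under $T$ is obtained from this one by a uniformly random rotation, so the two agree. The bounds hold because any $n$ consecutive positions contain at least $n/2$ stars. □

The next lemma is the only place where the stationarity of ξ is used.

**Lemma 3.4.** *Let ξ be stationary and let $v$ be a binary word with rotation class $O$. Let $P=v^iZ^j$ with $i\ge2$, and let $\delta=i|v|/|P|$. If $|P|$ divides $n$ and $S=\{\sigma\in\{0,1\}^n:\mu_P(\sigma)>0\}$, then*
$$\delta\Bigl(1-\frac2i\Bigr)\Bigl(1-\frac{|P|}n\Bigr)\,\xi(S)\le\xi(\mathrm{Sq}(O)).$$

*Proof.* Each $\sigma\in S$ contains at least $n/|P|-1$ disjoint copies of $v^i$. Each copy contains at least $(i-2)|v|$ occurrences of words from $\mathrm{Sq}(O)$. By stationarity, the ξ-expected number of such occurrences in $X_{\le n}$ is at most $n\,\xi(\mathrm{Sq}(O))$. Hence
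$$(n/|P|-1)(i-2)|v|\,\xi(S)\le n\,\xi(\mathrm{Sq}(O)).$$
Divide by $n$. □

### 3.3 Construction of the Witness

For each $e$, whether or not it is an index of a measure, we construct a stationary measure $\nu_e$. Let $\delta_k=2^{-e-k-3}$, so that $\sum_k\delta_k=2\delta_0\le1/4$.

Round $k$ starts with a pattern $Y_k$, a rational weight $W_k\in(0,1]$, a clock value $s_k\in\omega$ and a stationary measure $\pi_k$. The measure $\pi_k$ is the part of $\nu_e$ that is already permanent. The proportion of stars in $Y_k$ will be
$$\prod_{l<k}(1-\delta_l)\ge1-2\delta_0\ge3/4 .$$
Initially $Y_0=*$, $W_0=1$, $s_0=0$ and $\pi_0=0$. We abbreviate $\mu_{Y_k}$ to $\mu_k$.

*Step 1 (offer periodic sequences).* Let $n_k$ be the least multiple of $|Y_k|$ with the following properties.

- (a) $|Y_k|\le\delta_kn_k$ and $n_k2^{-n_k/2}\le\delta_k2^{-s_k}$.
- (b) With $\mu_k$-probability at least $1-\delta_k$, every word $u$ with $1\le|u|\le k$ has frequency in $X_{\le n_k}$ within $\delta_k$ of $\mu_k(u)$.

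These conditions are decidable and hold for all large multiples. Note that (a) implies $n_k\ge s_k$. Let $S_k$ and $T_k$ be given by Lemma 3.3 for $Y_k$ and $n_k$, and put
$$\rho_k=\pi_k+W_kT_k+2^{-s_k}\mu_k .$$

*Step 2 (wait).* For each rotation class $O\subseteq S_k$, use finitely many calls to $\varphi_e$ to compute a rational which, if $e$ is an index of a measure ξ, is within $\delta_kW_k$ of
$$\xi(\mathrm{Sq}(O))/\mu_k(O).$$
If a call diverges, there are no further rounds. Otherwise, let $s_{k+1}$ be $s_k+1$ plus the total running time of the calls. Let $O_k$ be the first class with the least computed value, and let $v_k$ be its first element.

*Step 3 (insert the selected word).* Let $i$ be the least positive integer with $2/i\le\delta_k$ and $2s_{k+1}/i\le2^{-s_{k+1}}$. Put
$$Y_{k+1}=v_k^{\,i}\,Y_k^{\,j},\qquad j=i\,\frac{n_k}{|Y_k|}\Bigl(\frac1{\delta_k}-1\Bigr).$$
Then $j$ is an integer and $|Y_{k+1}|=in_k/\delta_k$. Thus the first block occupies the proportion $\delta_k$ of $Y_{k+1}$, and $n_{k+1}>n_k$. Finally, put
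$$W_{k+1}=\frac{W_k\,\mu_k(O_k)}{\delta_k},\qquad \pi_{k+1}=\rho_k-W_{k+1}\bigl(\delta_k\mu_{v_k}+(1-\delta_k)\mu_k\bigr).$$
This ends the round.

By Lemma 3.3 and (a), we have $\mu_k(O_k)\le\delta_k2^{-s_k}$, so $W_{k+1}\le2^{-s_k}\le1$. Also, $W_{k+1}\delta_k\mu_{v_k}$ is exactly the part of $W_kT_k$ contributed by $O_k$. Hence $\pi_{k+1}$ is a nonnegative stationary measure, and
$$\pi_{k+1}\ \ge\ \pi_k+W_k\sum_{v\in S_k\setminus O_k}\mu_k(v)\,\mu_v . \tag{2}$$

If round $k$ is the last one, let $\nu_e=\rho_k$. Otherwise let $\nu_e(\sigma)=\lim_k\rho_k(\sigma)$.

**Lemma 3.5.** *The $\nu_e$ are stationary measures of total mass between 2 and 3, computable uniformly in $e$. Moreover, $\nu_e\ge\pi_k$ for every round $k$ that is reached.*

*Proof.* If round $k+1$ is reached, then
$$\rho_{k+1}-\rho_k=W_{k+1}\bigl(T_{k+1}-\delta_k\mu_{v_k}-(1-\delta_k)\mu_k\bigr)+2^{-s_{k+1}}\mu_{k+1}.$$
Thus the total mass starts at 2 and grows by $2^{-s_{k+1}}$ in this round. If $|\sigma|\le s_{k+1}$, then $T_{k+1}(\sigma)=\mu_{k+1}(\sigma)$, because $n_{k+1}\ge s_{k+1}$. Lemma 3.2 and the choice of $i$ now give
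$$|\rho_{k+1}(\sigma)-\rho_k(\sigma)|\le2\cdot2^{-s_{k+1}}.$$
The clock values are strictly increasing, so the limit exists. Additivity and stationarity pass to the limit.

Given σ and $s\ge|\sigma|$, we can find the largest $k$ such that round $k$ is reached with $s_k\le s$. Indeed, Steps 1 and 3 always terminate, and the calls in Step 2 need only be simulated for $s$ steps. For this $k$,
$$|\nu_e(\sigma)-\rho_k(\sigma)|\le\sum_{t>s}2\cdot2^{-t}=2^{1-s}.$$
This proves uniform computability. The last claim holds because $\rho_l\ge\pi_l\ge\pi_k$ for $l\ge k$. □

Let ν be $\sum_e2^{-e}\nu_e$ divided by its total mass. It is a computable stationary probability measure. If $\varphi_e$ is nowhere defined, then $\nu_e=\rho_0\ge\mu_0$, and $\mu_0$ is the uniform measure. Hence ν is a prediction.

### 3.4 Proof of Theorem 3.1

*Proof.* Let ξ be a computable stationary prediction m-dominating ν. Take an index $e$ of ξ so large that $\delta_0\le\epsilon$, and take $c>0$ with $\xi\ge c\,\nu_e$. Every round of the construction for $e$ terminates.

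*The source.* By Lemma 3.2,
$$d_{2n_k}(\mu_{k+1},\mu_k)\le\delta_k+4n_k/|Y_{k+1}|\le2\delta_k .$$
Since $(n_k)$ is increasing, the measures $\mu_k$ converge on cylinders to a computable stationary probability measure μ, and
$$d_{2n_k}(\mu,\mu_k)\le4\delta_k. \tag{3}$$
By (b) and (3), the frequency of each word $u$ in $X_{\le n_k}$ converges to $\mu(u)$ in μ-probability. The almost sure limit of the frequency is therefore constant, so μ is ergodic.

*The withheld weight is summable.* Put
$$R_k=\frac{\xi(S_k)}{W_k},\qquad L_k=\frac{\xi(S_k)-\xi(\mathrm{Sq}(S_k))}{W_k}\ge0 .$$
The average of the ratios in Step 2, with weights $\mu_k(O)$, is $\xi(\mathrm{Sq}(S_k))$. Hence the selected class satisfies
$$\frac{\xi(\mathrm{Sq}(O_k))}{\mu_k(O_k)}\le\xi(\mathrm{Sq}(S_k))+2\delta_kW_k=W_k(R_k-L_k+2\delta_k).$$
Apply Lemma 3.4 to $Y_{k+1}$ and $n_{k+1}$. Since $2/i\le\delta_k$ and $|Y_{k+1}|/n_{k+1}\le\delta_k$, it gives
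$$\delta_k(1-\delta_k)^2\,\xi(S_{k+1})\le\xi(\mathrm{Sq}(O_k)).$$
Dividing by $\delta_kW_{k+1}=W_k\mu_k(O_k)$, we obtain
$$(1-\delta_k)^2R_{k+1}\le R_k-L_k+2\delta_k. \tag{4}$$
Let $Q_k=\prod_{l<k}(1-\delta_l)^2$, which lies in $[1/2,1]$. By (4),
$$L_k/2\le Q_kR_k-Q_{k+1}R_{k+1}+2\delta_k .$$
Since $R_0=1$ and all $R_k$ are nonnegative, $\sum_kL_k\le3$.

*The prediction expects repetition.* Let $\sigma\in S_k\setminus O_k$. The words of $O_k$ contribute nothing to $T_k(\sigma)$. Hence (2), Lemma 3.3 and Lemma 3.5 give $\xi(\sigma)\ge cW_k\mu_k(\sigma)$. It follows that
$$\sum_{\sigma\in S_k}\mu_k(\sigma)\bigl(1-\xi(\sigma|\sigma)\bigr)\le\mu_k(O_k)+\sum_{\sigma\in S_k}\frac{\xi(\sigma)-\xi(\sigma\sigma)}{cW_k}\le\delta_k+\frac{L_k}c .$$
Together with (3), Lemma 3.3 and (a), this yields
$$E_\mu\bigl[1-\xi(X_{\le n_k}|X_{\le n_k})\bigr]+\mu\bigl(\mathrm{Sq}(\{0,1\}^{n_k})\bigr)\le10\delta_k+\frac{L_k}c\to0. \tag{5}$$
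The left side is computable uniformly in $k$. Choose a computable subsequence $(m_j)$ of $(n_k)$ such that the left side is below $4^{-j}$ at $m_j$.

*Proof of (i).* A repetition of $X_{\le n_k}$ begins with the bit $X_1$. Thus (5) implies $E_\mu\,\xi(X_1|X_{\le n_k})\to1$. Under $\mu_k$, position $n_k+1$ carries a star with probability at least $1-2\delta_0$. So, by (3),
$$E_\mu\,\mu(X_1|X_{\le n_k})=\mu(X_{n_k+1}=X_1)\le\tfrac12+\delta_0+4\delta_k .$$
The absolute error is the same for the two values of the next bit, and (i) follows.

*Proof of (ii).* Define measures $\theta_j$ by
$$\theta_j(A)=\sum_{|\sigma|=m_j}\Bigl(\frac{\mu(\sigma)}{\xi(\sigma)}\,\xi\bigl(A\cap([\sigma]\setminus[\sigma\sigma])\bigr)+\mu\bigl(A\cap[\sigma\sigma]\bigr)\Bigr).$$
The total mass of $\theta_j$ is the left side of (5) at $m_j$. Hence $\sum_j2^j\theta_j$ is a computable measure. If $X$ is μ-computably random, there is $C$ such that
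$$\theta_j(X_{\le n})\le C2^{-j}\mu(X_{\le n})\quad\text{for all } j,n. \tag{6}$$
For $n=m_j$, this reads $1-\xi(\sigma_j|\sigma_j)+\mu(\sigma_j|\sigma_j)\le C2^{-j}$, which proves (ii).

*Proof of (iii).* We have $\theta_j(\sigma_j\sigma_j)=\mu(\sigma_j\sigma_j)$. By (6), the string $\sigma_j\sigma_j$ is therefore not a prefix of $X$ when $j$ is large. Let $t>m_j$ be the first position at which they differ. Then
$$\xi(X_{<t})\ge\xi(\sigma_j\sigma_j),\qquad\mu(X_{<t})\le\mu(\sigma_j),\qquad\theta_j(X_{\le t})=\frac{\mu(\sigma_j)\,\xi(X_{\le t})}{\xi(\sigma_j)}.$$
Consequently,
$$\frac{\xi(X_t|X_{<t})}{\mu(X_t|X_{<t})}\le\frac{\theta_j(X_{\le t})}{\mu(X_{\le t})\,\xi(\sigma_j|\sigma_j)}\le\frac{C2^{-j}}{\xi(\sigma_j|\sigma_j)}\to0 .$$
□

## 4 Necessity of the Assumptions

### 4.1 Consistency Results

We drop stationarity, computability and domination in turn. In this section ν denotes an arbitrary measure of the stated kind.

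**Theorem 4.1.** *Every computable probability measure ν is m-dominated by a computable strongly consistent prediction.*

**Proposition 4.2.** *Every stationary probability measure ν is m-dominated by a stationary strongly consistent prediction.*

**Proposition 4.3.** *There is a computable stationary consistent prediction.*

The proof of Theorem 4.1 mixes ν with corrected versions of the prediction under construction. Choosing each forecast as a fixed point is the method of defensive forecasting [18]. Proposition 4.2 adapts Levin's argument for neutral measures [6] to the stationary measures. Proposition 4.3 reduces to frequency estimators of the kind studied in [8,9].

### 4.2 Identification of the Limit

Let $\ell(1,t)=-\ln t$ and $\ell(0,t)=-\ln(1-t)$. Let $D(a\|b)$ be the Kullback–Leibler divergence between coins with biases $a$ and $b$. The entropy rate of a stationary probability measure μ is
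$$h(\mu)=E_\mu\,\ell(X_0,p(X))=\inf_mE_\mu\,\ell\bigl(X_0,\mu(1|X^{(m)})\bigr).$$

Enumerate effectively the stationary Markov measures $\kappa_1,\kappa_2,\dots$ of all finite orders with rational transition probabilities in $(0,1)$. Then $\kappa=\sum_i2^{-i}\kappa_i$ is a computable stationary prediction. Approximating the $m$-step conditional probabilities of μ by rationals gives the familiar bound
$$\limsup_N\tfrac1NE_\mu[-\ln\kappa(X_{\le N})]\le h(\mu). \tag{7}$$

**Lemma 4.4.** *Let ξ be a prediction m-dominating κ, and let μ be a stationary probability measure. If $\xi(1|X^{(n)})$ converges μ-almost surely, then its limit is $p(X)$ almost surely.*

*Proof.* Let $q_n=\xi(1|X^{(n)})$, with limit $q_\infty$. By stationarity,
$$\sum_{n<N}E_\mu\,\ell(X_0,q_n)=E_\mu[-\ln\xi(X_{\le N})].$$
Fatou's lemma and (7) give $E_\mu\,\ell(X_0,q_\infty)\le\liminf_nE_\mu\,\ell(X_0,q_n)\le h(\mu)$. Since $q_\infty$ is a function of the past, the left side equals $h(\mu)+E_\mu D(p\|q_\infty)$. Hence $q_\infty=p$ almost surely. □

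### 4.3 Proof of Theorem 4.1

*Proof.* Replacing ν by $(\nu+\kappa)/2$, we may assume that ν is a prediction m-dominating κ.

*Corrections.* Let ξ be any prediction and write $q(\sigma)=\xi(1|\sigma)$. Let $\sigma^-$ be σ without its *first* bit. For $k\ge1$ we define closed intervals $I_k(\sigma)$ of length $2^{-k}$. For the empty string λ, let $I_k(\lambda^-)$ denote the interval centered at 1/2. Obtain $I_k(\sigma)$ by translating $I_k(\sigma^-)$ by the least distance $\Delta_k(\sigma)$ that makes it contain $q(\sigma)$. All these intervals lie in $(0,1)$.

Let $r_k(\sigma)$ be the point of $I_k(\sigma^-)$ nearest to $q(\sigma)$. Let $\xi_k$ be the prediction with $\xi_k(1|\sigma)=r_k(\sigma)$.

*Construction.* We construct a computable ξ such that
$$\xi=\tfrac12\nu+\sum_{k\ge1}2^{-k-1}\xi_k. \tag{8}$$
The identity holds at λ. Suppose that $q$ is defined on all strings shorter than σ and that (8) holds at σ. Then $\xi(\sigma)$, $\xi_k(\sigma)$ and $I_k(\sigma^-)$ are already determined. Let $c_k(t)$ be the point of $I_k(\sigma^-)$ nearest to $t$, and put
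$$F(t)=\frac1{\xi(\sigma)}\Bigl(\tfrac12\nu(\sigma1)+\sum_{k\ge1}2^{-k-1}\xi_k(\sigma)\,c_k(t)\Bigr).$$
This function maps $[0,1]$ into $(0,1)$ and has Lipschitz constant at most $1-\nu(\sigma)/(2\xi(\sigma))<1$. Let $q(\sigma)$ be its fixed point. Then (8) holds at $\sigma1$, and by subtraction at $\sigma0$. The function $F$ and the bound on its Lipschitz constant are uniformly computable, so iteration computes $q(\sigma)$. Thus ξ is computable, and it m-dominates ν.

*Convergence.* Fix $k$ and let $\eta=2^{-k}$. For $I=[a,a+\eta]$ and a bit $x$, put
$$\Phi(x,I)=\tfrac12\bigl(\ell(x,a)+\ell(x,a+\eta)\bigr)\ge0 .$$
We claim that
$$\ell(x,q(\sigma))-\ell(x,r_k(\sigma))\ge\Phi(x,I_k(\sigma))-\Phi(x,I_k(\sigma^-))+\tfrac\eta2\Delta_k(\sigma). \tag{9}$$
Suppose that the interval moves from $[a,a+\eta]$ to $[b,b+\eta]$. If $a=b$, both sides vanish. If $a<b$, then $q(\sigma)=b+\eta$ and $r_k(\sigma)=a+\eta$. If $b<a$, then $q(\sigma)=b$ and $r_k(\sigma)=a$. In both cases, the left side minus the increment of Φ equals
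$$\frac12\int_{\min(a,b)}^{\max(a,b)}\int_0^\eta\ell''(x,t+u)\,du\,dt,$$
where the derivative is taken in the second variable. Since $\ell''\ge1$, the claim follows.

By (8), every sequence $X$ satisfies
$$\sum_{n<N}\bigl(\ell(X_{n+1},q(X_{\le n}))-\ell(X_{n+1},r_k(X_{\le n}))\bigr)=\ln\frac{\xi_k(X_{\le N})}{\xi(X_{\le N})}\le(k+1)\ln2 .$$
Take expectations under a stationary μ. In the $n$-th term we may replace $(X_{\le n},X_{n+1})$ by $(X^{(n)},X_0)$. Now apply (9). Since $(X^{(n)})^-=X^{(n-1)}$, the increments of Φ telescope, and the initial value of Φ is at most $\ln4$. Letting $N\to\infty$, we get
$$\frac\eta2\,E_\mu\sum_n\Delta_k(X^{(n)})\le(k+3)\ln2 .$$
Hence the intervals $I_k(X^{(n)})$ converge almost surely. They contain $q(X^{(n)})$, so the upper and lower limits of $q(X^{(n)})$ differ by at most $2^{-k}$. This holds for every $k$, and Lemma 4.4 completes the proof. □

### 4.4 Proof of Proposition 4.2

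We use Fan's inequality [3]. Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $f:K\times K\to\mathbb R$ be lower semicontinuous in the first variable and concave in the second. Then some $x\in K$ satisfies $\sup_yf(x,y)\le\sup_zf(z,z)$.

*Proof.* We may again replace ν by $(\nu+\kappa)/2$. List the pairs of rationals $0<a_j<b_j<1$ for $j\ge1$. For a prediction ξ, let $U_j$ be the number of times that the sequence $\xi(1|X^{(n)})$ passes from strictly below $a_j$ to strictly above $b_j$. Put
$$t_\xi(X)=\sum_j2^{-j}(b_j-a_j)U_j .$$
If ξ is stationary, the sequence is a ξ-martingale with values in $[0,1]$. Doob's upcrossing inequality then gives $E_\xi\,t_\xi\le1$.

Let $K$ be the compact, convex and metrizable set of stationary probability measures. For $\zeta,\mu\in K$, put
$$\xi_\zeta=(\nu+\zeta)/2,\qquad f(\zeta,\mu)=\min\{3,\ E_\mu\,t_{\xi_\zeta}\}.$$
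The conditional probabilities of $\xi_\zeta$ are continuous in ζ, so $t_{\xi_\zeta}(X)$ is lower semicontinuous in ζ. By Fatou's lemma, so is $f$. Moreover, $f$ is concave in μ, and $f(\zeta,\zeta)\le2$ because $\zeta\le2\xi_\zeta$.

Fan's inequality gives ζ with $E_\mu\,t_{\xi_\zeta}\le2$ for all $\mu\in K$. For each such μ, all the $U_j$ are almost surely finite, so $\xi_\zeta(1|X^{(n)})$ converges almost surely. By Lemma 4.4, $\xi_\zeta$ is strongly consistent. □

### 4.5 Proof of Proposition 4.3

*Proof.* For $m\ge1$, let $G_m$ be the set of maps $g:\{0,1\}^m\to\{i2^{-m}:0<i<2^m\}$. Let $\kappa_g$ be the stationary Markov measure of order $m$ with $\kappa_g(1|u)=g(u)$. We regard $G_m$ as a subset of $G_{m+1}$. Put $N_m=2^{4^m}$, so that $|G_m|\le N_m$ and $N_{m+1}=N_m^4$.

Let $\zeta_m$ be the average of $\kappa_g$ over $g\in G_m$, and let ξ be $\sum_m2^{-N_m}\zeta_m$, normalized. It is a computable stationary prediction. Fix a stationary μ. It suffices to show that $\xi(1|X^{(n)})\to p(X)$ in probability.

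*Reduction to two orders.* For large $n$, let $k$ be the largest number with $N_k\le\sqrt n$. Then $N_{k+2}>n^2$. Since $\zeta_1$ is the uniform measure, the terms with index at least $k+2$ have posterior weight $O(2^{n-n^2})$ after $n$ bits.

Split the remaining terms into those with index at most $k$ and the one with index $k+1$. Each part is a mixture over $G_m$, with $m=k$ or $m=k+1$, whose weights differ by factors of at most $n^22^{\sqrt n}$. In both cases $m\to\infty$ and $N_m\le n^2$. We show that the forecast of each part converges to $p(X)$ in probability.

*Reduction to a frequency.* Call $X_{t-m}\cdots X_{t-1}$ the *context* at time $t$, and let $w=X^{(m)}$. Let $J$ be the number of times $t\in[-n+m,-1]$ with context $w$, and let $f$ be the average of $X_t$ over these times.

Among any $n-m$ consecutive times, at most $2^m\lceil n^{3/4}\rceil$ have a context that occurs at fewer than $n^{3/4}$ of the preceding $n-m$ times. By stationarity, $J\ge n^{3/4}$ with probability tending to 1.

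Suppose that $J\ge n^{3/4}$, fix $\gamma>0$, and let $g\in G_m$ satisfy $|g(w)-f|\ge\gamma$. Obtain $g'$ from $g$ by changing the value at $w$ to an allowed value nearest to $f$. Pinsker's inequality and the bound $D(a\|b)\le(a-b)^2/(b(1-b))$ give
$$D(f\|g(w))\ge2\gamma^2,\qquad D(f\|g'(w))\le2^{1-m}.$$
Every block of $m$ bits has $\kappa_{g'}$-probability at least $2^{-m^2}\ge n^{-2}$. Hence, for large $n$,
$$\kappa_g(X^{(n)})\le n^2\exp(-\gamma^2n^{3/4})\,\kappa_{g'}(X^{(n)}).$$
The total posterior weight of such $g$ is at most $n^62^{\sqrt n}\exp(-\gamma^2n^{3/4})$, which tends to 0. So the forecast minus $f$ tends to 0 in probability.

*Convergence of the frequency.* Let $p_t$ be the conditional probability of $X_t=1$ given the past before $t$. For each $u\in\{0,1\}^m$, sum $X_t-p_t$ over the times $t\in[-n+m,-1]$ with context $u$. This is a sum of martingale differences, with variance at most $n$. By Chebyshev's inequality, all $2^m$ sums are at most $n^{2/3}$ in absolute value with probability tending to 1. Thus $f$ minus the average of $p_t$ over the $J$ times tends to 0 in probability.

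The shift to the most recent earlier time with the same context preserves μ, since it is a first return map on each set $\{X^{(m)}=u\}$. By the maximal ergodic inequality, the average of $|p_t-\mu(1|w)|$ over the $J$ times exceeds γ with probability at most
$$\gamma^{-1}E_\mu\,\bigl|p(X)-\mu(1|X^{(m)})\bigr|\to0 .$$
Since also $\mu(1|w)\to p(X)$, we conclude that $f\to p(X)$ in probability. □

Miyabe [7] suggested making a good prediction more general by mixing in a witness with a small weight. Apply this to the prediction of Proposition 4.3 and the witness of Theorem 3.1. The cumulative logarithmic loss increases by at most a small constant on every sequence, yet consistency is lost, and no more general computable stationary prediction restores it.
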